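\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbf}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\important}[1]{\textbf{\itshape #1}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf The Communication Cost of Centralized Performance in Mean-Field Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ identical, time-invariant subsystems with Gaussian disturbances and quadratic control cost is considered. The subsystems are coupled through a convex cost on their mean-field. Each controller observes its own state and a broadcast message, which may depend on the entire history of the system. For linear-quadratic subsystems, broadcasting the mean-field achieves centralized performance. Three results describe what happens otherwise. First, for any other controllable subsystem with locally invertible dynamics, a long enough horizon, and any $n$, there is a convex coupling under which a continuously differentiable message needs at least $\lfloor n/2\rfloor$ real components. Second, for invertible and fully actuated linear dynamics, a non-quadratic convex local cost with Lipschitz gradient, and a horizon of at least three, almost every quadratic coupling requires $\lfloor n/2\rfloor-1$ components for all $n$. Both bounds have counterparts in bits that need no regularity of the message. Third, in the scalar case of the second model with a terminal coupling, a loss of $n^{-r}$ requires $(\mathcal B(r)-o(1))\log_2 n$ bits per step, where $\mathcal B$ is explicit and $\mathcal B(r)\sim r^3/48$. This rate is attained when the horizon is three.
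\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

In a team problem, controllers with different information minimize a single cost. A designer who can choose the information structure needs to know how much must be communicated for the team to do as well as one controller that sees everything.

Arabneydi and Mahajan~\cite{AM15} showed that for mean-field coupled LQG subsystems it is enough to broadcast the empirical average of the states, whatever the number $n$ of subsystems. They asked when decentralized and centralized performance coincide in general. We study this question for mean-field teams that are not linear-quadratic, with perfect observation of the local state.

The earlier results that we know of give sufficient conditions or first-order estimates. The linear-quadratic theory is developed in~\cite{AM16,HCM}. For convex continuous-time mean-field problems, Jackson and Lacker~\cite{JL} show that sharing nothing loses $O(1/n)$. Classes of infinite-population problems that reduce to finitely many moments are identified in~\cite{BHLPP,LLS}. Converse theorems on aggregation are classical in statistics~\cite{Koopman} and in static demand theory~\cite{Gorman}. The dimension of a message was studied as a measure of communication in~\cite{MR}, and Abelson~\cite{Abelson} bounded it by the rank of a mixed Hessian.

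A converse to the result of~\cite{AM15} faces two difficulties.
\begin{enumerate}
\item \emph{The message need not be an average.} In a one-step convex problem, a single price vector coordinates any number of subsystems, whatever their local cost. A lower bound has to exclude prices and all other encodings, and it has to allow controllers with memory.
\item \emph{The obstruction is a finite-population effect.} In an infinite population, future prices are deterministic. In a finite one, they are random and correlated with the noise of each subsystem. These effects enter at successive orders in $1/n$, and all orders have to be controlled.
\end{enumerate}

\subsection{Contributions and salient features of the results}

Our first result is a dichotomy for controllable subsystems with locally invertible dynamics and a long enough horizon. \important{Either the subsystem is linear-quadratic, and the mean-field suffices for every convex coupling, or for each $n$ some convex coupling requires a smooth message with $\lfloor n/2\rfloor$ components.} The subsystem may be nonlinear, underactuated and non-convex. Broadcasting the whole state always suffices, so the order $n$ is sharp.

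The coupling in this result may depend on $n$. Our second result keeps the quadratic coupling of~\cite{AM15} and takes invertible, fully actuated linear dynamics. \important{Every non-quadratic convex local cost with Lipschitz gradient makes the message dimension linear in $n$}, for almost every terminal coupling weight and every horizon of at least three.

These two results concern exact optimality, or a vanishing loss at fixed $n$. Our third result concerns a loss of $n^{-r}$ as $n\to\infty$, in the scalar convex model with a terminal coupling of any positive weight. \important{For horizon three we determine the required number of bits, including its leading constant}, and the lower bound holds for all longer horizons. An asymptotically optimal message consists of cumulants of the next price and of a conjugate variable. There are $m+1$ such numbers at scale $n^{-m-1/2}$ for each $m\ge0$.

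All three lower bounds allow the sender to see the whole history, and allow the controllers to use arbitrary, non-identical laws with perfect recall. Only the broadcast is charged.

\section{Problem formulation and the main results}

\subsection{Notation}

We write $\V x=(x^1,\dots,x^n)$ and $\mean{\V x}=\frac1n\sum_i x^i$. The derivative in direction $\beta$ is $\partial_\beta$, and $\partial^i_\beta$ acts on the variable of subsystem $i$. A \emph{quadratic} is a polynomial of degree at most two. Positive constants $c,C$ may change from line to line.

For $\phi$ of at most exponential growth, let $\tilde\phi(y)=\E\,\phi(y+W)$, where $W$ is standard Gaussian. This function extends to an entire function, with
\begin{equation}\label{eq:growth}
|\tilde\phi(z)|\le e^{|\im z|^2/2}\,\E|\phi(\re z+W)|.
\end{equation}
Smoothing is injective on tempered distributions and maps the polynomials of a given degree onto themselves. Hence, if $\phi$ has polynomial growth and $\partial_\beta\tilde\phi$ is constant (or affine), so is the distributional derivative $\partial_\beta\phi$.

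\subsection{Model and problem formulation}

\subsubsection{System dynamics}
The state $X^i_t\in\R^d$ of subsystem $i\in\{1,\dots,n\}$ evolves as
\[
X^i_{t+1}=f(X^i_t)+BU^i_t+W^i_t,\qquad t=1,\dots,T-1,
\]
where all $X^i_1$ and $W^i_t$ are independent standard Gaussian vectors. Throughout, $f$ is Lipschitz and $C^1$, $Df(x)$ is invertible for every $x$, and $B$ has full column rank. We call $Y^i_t=f(X^i_t)+BU^i_t$ the \emph{post-decision state}.

Let $\mathcal C_1=\ran B$ and $\mathcal C_{j+1}=\mathcal C_1+\operatorname{span}\bigcup_xDf(x)\mathcal C_j$. The subsystem is \emph{controllable} if $\mathcal C_d=\R^d$. For affine $f$ this is Kalman's condition.

\subsubsection{Per-step cost}
With $Z_t=\mean{\V X_t}$ and $\V U_T=0$, the cost at time $t\le T$ is
\[
\frac1n\sum_{i=1}^n\Big[q(X^i_t)+\tfrac12|U^i_t|^2\Big]+p_t(Z_t).
\]
The local cost $q\ge0$ is continuous, the \emph{coupling} $(p_t)$ consists of convex functions, and all of these grow at most quadratically. The subsystem is \emph{linear-quadratic} if $f$ is affine and $q$ is quadratic. Unlike~\cite{AM15}, we take the local data to be time-invariant and have no mean-field term in the dynamics.

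\subsubsection{Information structure}
At time $t$ a message $M_t$ is broadcast, and then the controllers act:
\[
M_t=\sigma_t(\V X_{1:t},\V U_{1:t-1}),\qquad U^i_t=g^i_t(X^i_{1:t},U^i_{1:t-1},M_{1:t}).
\]
All maps are Borel, and the actions are square integrable. A strategy \emph{shares $k$ numbers} if each $\sigma_t$ takes values in $\R^k$ and is $C^1$ in $\V X_t$ for every value of the past. (Without some regularity, one real number could encode the whole state.) It \emph{shares $R$ bits} if each $\sigma_t$ takes at most $2^R$ values. Mean-field sharing is the case $M_t=Z_t$.

\subsubsection{The optimization problem}
Let $J$ be the expected total cost, and let $J^*$ be its minimum over centralized strategies.

\begin{problem}
Determine the least $k$, denoted by $D_n$, such that a strategy sharing $k$ numbers attains $J^*$. Determine also the infimum $\Delta_n(R)$ of $J-J^*$ over strategies sharing $R$ bits.
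\end{problem}

Broadcasting $\V X_t$ shows that $D_n\le nd$.

\subsection{The main results}

\subsubsection{General subsystems}

\begin{theorem}\label{thm:general}
Let the subsystem be controllable and let $T\ge2d+2$.
\begin{enumerate}
\item If it is linear-quadratic, then mean-field sharing attains $J^*$ for every $n$ and every coupling. Thus $D_n\le d$.
\item Otherwise, for every $n\ge2$ there are a smooth convex coupling and a constant $c_n>0$ such that
\[
D_n\ge\lfloor n/2\rfloor\qquad\text{and}\qquad\Delta_n(R)\ge c_n2^{-2R/\lfloor n/2\rfloor}\quad\text{for all }R\ge0.
\]
\end{enumerate}
\end{theorem}

Part 1 follows from the argument of~\cite{AM15}. The new statement is Part 2.

\subsubsection{Quadratic coupling}
The \emph{convex model} is the special case in which
\begin{itemize}
\item $f(x)=Ax$, the matrices $A$ and $B$ are square and invertible, and $T\ge3$;
\item $q$ is convex, has a Lipschitz gradient, and is not quadratic;
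\item $p_t(z)=\frac12z^\intercal P_tz$ with $P_t\succeq0$.
\end{itemize}

\begin{theorem}\label{thm:quad}
In the convex model there is a Lebesgue-null set $\mathcal N$ of symmetric matrices, which depends only on $(A,B,q)$ and is countable if $d=1$, with the following property. If $P_T\notin\mathcal N$, then for all $P_1,\dots,P_{T-1}$ and all $n\ge4$ there is $c_n>0$ such that
\[
D_n\ge\lfloor n/2\rfloor-1\qquad\text{and}\qquad\Delta_n(R)\ge c_n2^{-2R/(\lfloor n/2\rfloor-1)}\quad\text{for all }R\ge0.
\]
\end{theorem}

The condition $T\ge3$ cannot be dropped. For $T=2$, equation~\eqref{eq:eta} below shows that one price vector suffices.

\subsubsection{The rate for a polynomially small loss}
For $r>1$, define
\[
R_n(r)=\inf\{R:\Delta_n(R)\le n^{-r}\},\qquad
\mathcal B(r)=\sum_{m\ge0}(m+1)\Big(\frac{r-1}2-m\Big)_+.
\]
Then $\mathcal B(2m+1)=\binom{m+2}3$, and $\mathcal B(r)\sim r^3/48$ as $r\to\infty$.

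\begin{theorem}\label{thm:rate}
Consider the convex model with $d=1$, $P_t=0$ for $t<T$, and any $P_T=P>0$. For every $r>1$,
\[
\liminf_{n\to\infty}\frac{R_n(r)}{\log_2n}\ge\mathcal B(r).
\]
If $T=3$, then the limit exists and equals $\mathcal B(r)$.
\end{theorem}

\section{Proof of the main results}

We first bound communication by the rank of an off-diagonal block of the Hessian of the centralized value function. Gaussian smoothing makes the entries of this block entire functions. We then use the zeros (for Theorem~\ref{thm:general}) and the growth (for Theorem~\ref{thm:quad}) of associated entire functions to show that the rank is large. Theorem~\ref{thm:rate} follows from a saddle-point analysis of the optimal control.

\subsection{The centralized system}

Put $y^i=f(x^i)+Bu^i$. The centralized dynamic program, scaled by $n$, is
\begin{gather*}
F_t=\tilde V_{t+1},\qquad Q_t(\V x,\V u)=\tfrac12|\V u|^2+F_t(\V y),\\
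V_t(\V x)=\sum_iq(x^i)+np_t(\mean{\V x})+\min_{\V u}Q_t(\V x,\V u),
\end{gather*}
where the last term is absent for $t=T$. By induction, $V_t$ is continuous and $-C(1+|\V x|)\le V_t\le C(1+|\V x|^2)$. So $F_t$ is analytic, and comparison with $\V u=0$ shows that minimizers grow at most linearly in $\V x$. Let $\mathcal A_t=Q_t-\min_{\V u}Q_t$. Telescoping gives, for every strategy,
\begin{equation}\label{eq:regret}
n(J-J^*)=\sum_{t<T}\E\,\mathcal A_t(\V X_t,\V U_t).
\end{equation}

\begin{lemma}\label{lem:reg}
On an open set of states $\V x$ of full measure, the minimizer $\V u^*(\V x)$ of $Q_t$ is unique, nondegenerate and $C^1$, and the optimal post-decision state $\V y^*(\V x)$ is a local diffeomorphism.
\end{lemma}

\begin{proof}
Let $f$ and $B$ act on each subsystem, and put $\xi=f(\V x)$. Every minimizer satisfies
\[
\V u=-B^\intercal\nabla F_t(\V y),\qquad \Phi(\V y):=\V y+BB^\intercal\nabla F_t(\V y)=\xi.
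\]
The minimum is locally Lipschitz in $\xi$. Where it is differentiable, its gradient equals $\nabla F_t(\V y)$ for every minimizer, so the minimizer is unique. By Sard's theorem, almost every $\xi$ is a regular value of $\Phi$. Since $\det D\Phi=\det(I+B^\intercal\nabla^2F_tB)$, the minimizer is then nondegenerate. The preimage of a null set under $f$ is null. Coercivity and the implicit function theorem give the remaining claims.
\end{proof}

Let $N=\lfloor n/2\rfloor$. For a function $F$ of $\V y$, define the $N\times N$ matrix
\[
H_\beta[F]=\big[\partial^i_\beta\partial^j_\beta F\big]_{1\le i\le N<j\le2N}.
\]
The next lemma adapts the rank method of~\cite{Abelson} to controllers with memory.

\begin{lemma}\label{lem:rank}
Suppose that for some $t<T$ and $\beta\in\ran B$, the matrix $H_\beta[F_t]$ has rank at least $k\ge1$ at some point. Then $D_n\ge k$ and $\Delta_n(R)\ge c_n2^{-2R/k}$.
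\end{lemma}

\begin{proof}
By analyticity the rank is at least $k$ almost everywhere. So this holds at $\V y^*(\V x_0)$ for some $\V x_0$ as in Lemma~\ref{lem:reg}. Let $I=\{1,\dots,N\}$, with complement $I'$. For an infinitesimal variation of the optimal solution at $\V x_0$,
\[
\delta x^I=0,\ \ \delta u^I=0\quad\Longleftrightarrow\quad\delta y^I=0,\ \ B^\intercal(\nabla^2F_t)_{II'}\,\delta y^{I'}=0.
\]
The map $\delta\V x\mapsto\delta\V y$ is bijective. Hence $\partial u^{*I}/\partial x^{I'}$ has the same rank as $B^\intercal(\nabla^2F_t)_{II'}$, which is at least $k$.

We can therefore choose $k$ coordinates $\zeta$ of $x^{I'}$ and a small box around $\V x_0$ on which $\zeta\mapsto u^{*I}$ is bi-Lipschitz, uniformly in the other coordinates. We may also assume that $\mathcal A_t\ge c\min(1,|\V u-\V u^*|^2)$ on the box. Given the past, $\V X_t$ is Gaussian with identity covariance. Once the past and the other coordinates are fixed, $U^I_t$ depends on $\zeta$ only through $M_t$.

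If $J=J^*$, then by~\eqref{eq:regret}, for almost every such conditioning the map $\zeta\mapsto M_t$ is injective on a set of full measure. A $C^1$ map into fewer than $k$ dimensions cannot have this property. To see this, apply the constant rank theorem and Fubini's theorem on the open set where its rank is maximal. Thus $D_n\ge k$.

With $R$ bits, $U^I_t$ takes at most $2^R$ values as $\zeta$ varies. The set of $\zeta$ for which $u^{*I}$ is within $\varepsilon$ of one of them has measure at most $C2^R\varepsilon^k$. For $\varepsilon=c2^{-R/k}$ this is at most half of the box. If $J\le J^*+1$, the states and actions have bounded second moments. So, with probability at least $1/2$, the conditional density of $\V X_t$ is at least $c$ on the box. Hence $\E\mathcal A_t\ge c\varepsilon^2$.
\end{proof}

\subsection{General subsystems}

For Part 1 of Theorem~\ref{thm:general}, split the states and actions into means and deviations, as in~\cite{AM15}. By induction, $V_t$ is the sum of a function of $z=\mean{\V x}$ and identical quadratic forms in the deviations $x^i-z$. The minimization splits in the same way. So an optimal action is a linear function of $x^i-z$ plus a function of $z$.

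For Part 2, fix $n$ and assume that
\begin{equation}\label{eq:hyp}
\det H_\beta[F_t]\equiv0\quad\text{for all }t<T,\ \beta\in\ran B,\text{ and smooth convex couplings}.
\end{equation}
By Lemma~\ref{lem:rank}, it suffices to deduce that the subsystem is linear-quadratic.

Under a linear coupling $p_s(z)=\lambda_s\cdot z$, the subsystems decouple. Each follows $X_{s+1}=\pi_s(X_s)+W_s$, where the optimal post-decision map $\pi_s$ has linear growth and satisfies Lemma~\ref{lem:reg}. For $t<\tau\le T$, define
\[
\chi_\theta(y)=\E[e^{\theta\cdot X_\tau}\mid Y_t=y],\qquad m_{t,\tau}(y)=\E[X_\tau\mid Y_t=y].
\]
The next two lemmas assume~\eqref{eq:hyp} and hold for every linear coupling, all $t<\tau$, and every $\beta\in\ran B$.

\begin{lemma}\label{lem:finite}
The functions $\ell_\theta=\partial_\beta\log\chi_\theta$, $\theta\in\R^d$, span a space of dimension less than $N$.
\end{lemma}

\begin{proof}
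Add $\epsilon p$ to $p_\tau$, where $p\ge0$ is smooth, convex and of quadratic growth. Let $G_s(\V y)=n\E[p(Z_\tau)\mid\V Y_s=\V y]$ under the decoupled dynamics. We claim that for $s<\tau$, the quotient $(F^\epsilon_s-F^0_s)/\epsilon$ lies between $0$ and $G_s$ and converges to $G_s$ as $\epsilon\downarrow0$, locally uniformly with all derivatives.

This is clear for $s=\tau-1$. Suppose it holds for $s$. Then $V^\epsilon_s-V^0_s$ lies between the values of $F^\epsilon_s-F^0_s$ at the perturbed and unperturbed minimizers. For almost every state the unperturbed minimizer is unique, so the perturbed ones converge to it. Thus $(V^\epsilon_s-V^0_s)/\epsilon$ converges almost everywhere to $G_s\circ\pi_s$ and is dominated by it. Smoothing gives the claim for $s-1$.

Since $F^0_t$ is a sum over subsystems, \eqref{eq:hyp} gives $\det H_\beta[G_t]\equiv0$. Take $p=1+|z|^2+\rho(z)$, where $\rho$ is a real trigonometric polynomial with small coefficients. The determinant is a polynomial in these coefficients, so it vanishes for all their complex values. Scaling them to infinity shows that the identity holds when $p$ is any complex trigonometric polynomial. In particular it holds for $p(z)=\sum_{a=1}^Ne^{n\theta_a\cdot z}$ with imaginary $\theta_a$, and by analytic continuation with real $\theta_a$. For this $p$,
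\[
H_\beta[G_t]_{ij}=n\sum_{a=1}^N\ell_{\theta_a}(y^i)\,\ell_{\theta_a}(y^j)\prod_{l=1}^n\chi_{\theta_a}(y^l).
\]
The products are positive. Setting $y^{N+i}=y^i$ gives $\det[\ell_{\theta_a}(y^i)]^2=0$ for all $\theta_a$ and $y^i$.
\end{proof}

The use of Hadamard's factorization in the next proof follows Hudson's characterization of Gaussian states~\cite{Hudson}.

\begin{lemma}\label{lem:hadamard}
The derivative $\partial_\beta m_{t,\tau}$ is constant.
\end{lemma}

\begin{proof}
Each $\chi_\theta$ is the smoothing of a function of exponential growth. By~\eqref{eq:growth} it is entire of order at most two, and $\chi_\theta\to1$ locally uniformly on $\mathbb C^d$ as $\theta\to0$. By Lemma~\ref{lem:finite}, the span of $\{\ell_\theta:|\theta|<\delta\}$ is the same for all small $\delta$. Given a ball in $\mathbb C^d$, this span is therefore generated by functions with no poles in the ball. So all its elements are entire.

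Fix such a $\delta$, and let $|\theta|<\delta$ and $y\in\R^d$. The function $s\mapsto\chi_\theta(y+s\beta)$ has an entire logarithmic derivative, and hence no zeros. By Hadamard's theorem it is the exponential of a quadratic. Linear growth of the maps $\pi_s$ and Jensen's inequality give $|\log\chi_\theta(y)|\le C(1+|y|)$ on $\R^d$. So the second-degree term vanishes:
\[
\log\chi_\theta(y+s\beta)=\log\chi_\theta(y)+s\,\ell_\theta(y).
\]
Now the function
\[
\log\chi_\theta(y)+\tfrac12|y|^2=\log\E[e^{\theta\cdot X_\tau+y\cdot X_{t+1}}\mid Y_t=0]
\]
is jointly convex in $(\theta,y)$. Translating $y$ by $s\beta$ shows that it remains convex on $\{|\theta|<\delta\}\times\R^d$ after adding $s\ell_\theta(y)$, for every real $s$. Hence $\ell_\theta(y)$ is jointly affine there. As $\ell_0=0$, it does not depend on $y$. Differentiating at $\theta=0$ proves the lemma.
\end{proof}

We now complete the proof of Theorem~\ref{thm:general} in three steps.

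\emph{Step 1: for every linear coupling, $\pi_t$ is affine for $d<t<T$.}
Let $\mathcal R_t$ be the space of directions $\beta$ such that $\partial_\beta m_{t,\tau}$ is constant for all $\tau>t$. By Lemma~\ref{lem:hadamard} it contains $\ran B$.

Let $t\le T-2$ and $\beta\in\mathcal R_t$. For $\tau\ge t+2$, the function $m_{t,\tau}$ is the smoothing of $m_{t+1,\tau}\circ\pi_{t+1}$. So this composition has constant derivative along $\beta$. The case $\tau=t+2$ says that $\partial_\beta\pi_{t+1}$ is a constant $\beta'$. By Lemma~\ref{lem:reg}, each $\partial_{\beta'}m_{t+1,\tau}$ is then constant on an open set, and by analyticity everywhere. Thus $\beta'\in\mathcal R_{t+1}$.

Since $\pi_{t+1}-f$ takes values in $\ran B$, we get $Df(x)\beta\in\mathcal R_{t+1}$ for all $x$. Hence $\mathcal R_t\supset\mathcal C_t$, which is $\R^d$ for $t\ge d$. So $\pi_{t+1}$ agrees almost everywhere with an affine map. This map is invertible by Lemma~\ref{lem:reg}, and by continuity it is optimal at every state.

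\emph{Step 2: the one-step objective is quadratic in the action.}
From now on, $v_t$ and $\pi_t(x)=A_tx+a_t$ refer to a single subsystem with zero coupling. Put $\varphi_t=B^\intercal\nabla\tilde v_{t+1}$. We show that for $d<t<T$ the matrix
\[
\Omega_t=I+D\varphi_t\,B
\]
is constant and invertible.

Use the coupling $\lambda\cdot z$ at time $t+1$ only. Let $\pi^\lambda$ be the affine map of Step 1 at time $t$, and let $\omega(x,\lambda)$ be the minimum of $\frac12|u|^2+\tilde v_{t+1}(y)+\lambda\cdot y$. This minimum is concave in $\lambda$, with supergradient $\pi^\lambda(x)$. So the affine function $\lambda\cdot(\pi^\lambda-\pi^0)$ is nonpositive, and hence constant. Integrating along the segment from $0$ to $\lambda$ shows that
\[
\omega(x,\lambda)-\omega(x,0)-\lambda\cdot A_tx
\]
does not depend on $x$. Its supergradients at $\lambda$ form a bounded set that contains $\pi^\lambda(x)-A_tx$ for every $x$. Therefore $\pi^\lambda=\pi_t+Bw_\lambda$ for a constant $w_\lambda$.

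The first-order condition is
\begin{equation}\label{eq:foc}
f=\pi^\lambda+B(\varphi_t\circ\pi^\lambda+B^\intercal\lambda).
\end{equation}
Subtracting the case $\lambda=0$ gives $w_\lambda+\varphi_t(y+Bw_\lambda)-\varphi_t(y)=-B^\intercal\lambda$ for all $y$. The vectors $w$ for which $\varphi_t(\cdot+Bw)-\varphi_t$ is constant form a closed subgroup of the action space. The smooth map $w\mapsto w+\varphi_t(Bw)-\varphi_t(0)$ sends this subgroup onto the action space. So the subgroup has positive measure and is the whole space. The map is then additive and onto, hence linear and invertible. Its matrix is $\Omega_t$.

\emph{Step 3: $f$ is affine and $q$ is quadratic.}
Let $d<t\le T-2$ and $\delta_t=\tilde v_{t+1}-\tilde v_{t+2}$. We have $\pi_t-\pi_{t+1}=Bw$ for an affine function $w$. By~\eqref{eq:foc}, $\varphi_t\circ\pi_t-\varphi_{t+1}\circ\pi_{t+1}$ is affine. By Step 2, so is $\varphi_{t+1}\circ\pi_t-\varphi_{t+1}\circ\pi_{t+1}$. Hence $B^\intercal\nabla\delta_t=\varphi_t-\varphi_{t+1}$ is affine. In other words,
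\[
\mathcal Q_t:=\{\beta:\partial_\beta\delta_t\text{ is affine}\}\supset\ran B.
\]
Step 2 also gives
\[
v_t-v_{t+1}=\tfrac12w^\intercal\Omega_{t+1}w+\delta_t\circ\pi_t.
\]
The smoothing of the left side is $\delta_{t-1}$, so $A_t\mathcal Q_{t-1}\subset\mathcal Q_t$. Since $Df(x)-A_t$ maps into $\ran B$, induction gives $\mathcal Q_{d+j}\supset\mathcal C_j$. As $T-2\ge2d$, the function $\delta_{T-2}$ is quadratic. So is
\[
v_{T-1}-q=\big(\tfrac12|\varphi_{T-1}|^2+\tilde q\big)\circ\pi_{T-1}.
\]
Applying $B^\intercal\nabla$ to the quadratic in parentheses shows that $\Omega_{T-1}\varphi_{T-1}$ is affine. Thus $\varphi_{T-1}$ is affine. It follows that $\tilde q$ and $q$ are quadratic, and by~\eqref{eq:foc} that $f$ is affine. \qed

\subsection{Quadratic coupling}

Consider the convex model and put $G=BB^\intercal$. Define $\pi$ by
\begin{equation}\label{eq:pi}
\pi(x)+G\nabla\tilde q(\pi(x))=Ax.
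\end{equation}
This is a bi-Lipschitz diffeomorphism whose derivatives of all positive orders are bounded. At time $T-1$, the optimal post-decision states $\eta^i(\V x)$ satisfy
\begin{equation}\label{eq:eta}
\eta^i=\pi\big(x^i-A^{-1}GP_T\mean{\boldsymbol\eta}\big).
\end{equation}
For a vector $h\ne0$, let $g=h\cdot\pi$ and $e=A^{-1}Gh$. \emph{From here on, primes and superscripts $(a)$ denote derivatives in direction $e$.} The function $g'=h^\intercal(G^{-1}+\nabla^2\tilde q)^{-1}h$ lies between two positive constants. Define cumulants $\kappa_b$ by
\[
L(y,s)=\log\E\,e^{sg(y+W)}=\sum_{b\ge1}\kappa_b(y)\frac{s^b}{b!}.
\]

\begin{lemma}\label{lem:indep}
For some $h$, and for every $h\neq0$ if $d=1$, the functions $\kappa_b^{(a)}$ with $a,b\ge1$ are linearly independent.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:type}
\limsup_{z\to\infty}|z|^{-2}\log|\tilde\pi(z)|=\tfrac12.
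\end{equation}
The upper bound is~\eqref{eq:growth}. If the limit superior were smaller, then $\E\,\tilde\pi(z+\mathrm iW)$ would be entire of order at most two. It would equal $\pi$ on $\R^d$, as one sees by letting $u\uparrow1$ in
\[
\E\,\tilde\pi(x+\mathrm i\sqrt u\,W)=\E\,\pi(x+\sqrt{1-u}\,W).
\]
Since $\tilde q$ is entire, \eqref{eq:pi} would hold on $\mathbb C^d$. Then $\det D\pi$ would have no zeros, and would be the exponential of a quadratic. On $\R^d$ it is real and bounded away from zero and infinity, so it would be constant. Thus $\det(G^{-1}+\nabla^2\tilde q)$ would be constant. By the J\"orgens--Calabi--Pogorelov theorem~\cite{Pogorelov}, a smooth convex function on $\R^d$ with constant positive Hessian determinant is quadratic. So $\tilde q$ and $q$ would be quadratic, a contradiction.

Take a sequence $z_k$ that realizes~\eqref{eq:type}. By~\eqref{eq:growth}, along a subsequence $z_k/|z_k|\to\mathrm i\xi$ for a real unit vector $\xi$. We may assume that $\tilde\pi(z_k)/|\tilde\pi(z_k)|$ converges to some $\xi'$. Choose a real $h$ with $h\cdot\xi'\ne0$ and $e\cdot\xi\ne0$.

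We now use a rescaling argument of Wiman--Valiron type~\cite{Hayman}. Let
\[
\phi(z)=\log|\kappa_1(z)|-\tfrac12|\im z|^2.
\]
Then $\phi(z)\le\log(C+C|z|)$ and $\phi(z_k)\ge-o(|z_k|^2)$. Let $w_k$ maximize $\phi(z)-|z-z_k|^2$, and put $r_k=|w_k|$. It follows that $|w_k-z_k|=o(r_k)$ and $|\kappa_1(w_k)|=e^{(1/2+o(1))r_k^2}$. Maximality gives, locally uniformly in $\zeta\in\mathbb C^d$,
\[
\left|\frac{\kappa_1(w_k+\zeta/r_k)}{\kappa_1(w_k)}\right|\le e^{\xi\cdot\im\zeta+o(1)}.
\]
By the theorems of Montel and Liouville, the quotient converges to $e^{-\mathrm i\xi\cdot\zeta}$.

The cumulant $\kappa_b$ equals $(-1)^{b-1}(b-1)!\,\kappa_1^b$ plus multiples of products of at most $b-1$ moments $\widetilde{g^j}$. By~\eqref{eq:growth}, each moment is at most $e^{(1/2+o(1))r_k^2}$ near $w_k$. So these products are negligible, and differentiating in $\zeta$ gives
\[
|\kappa_b^{(a)}(w_k)|\sim(b-1)!\,|b\,e\cdot\xi|^a\,r_k^a\,|\kappa_1(w_k)|^b.
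\]
Distinct pairs $(a,b)$ give distinct orders of growth. This proves independence on $\mathbb C^d$, and hence on $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Fix $h$ as in Lemma~\ref{lem:indep}, and write $\E\eta^i$ for $\E\,\eta^i(\V y+\V W)$. By the envelope theorem,
\begin{equation}\label{eq:gradF}
\partial^i_eF_{T-2}=\tilde q'(y^i)+e^\intercal P_{T-1}\mean{\V y}+h\cdot(Ay^i-\E\eta^i).
\end{equation}
So $H_e[F_{T-2}]$ differs by a matrix of rank at most one from the matrix $H$ with entries $H_{ij}=-\partial^j_e\,h\cdot\E\eta^i$. By Lemma~\ref{lem:rank}, it suffices to show, for each $n$, that $\det H\not\equiv0$ for $P_T$ outside a null set (a countable set if $d=1$).

\emph{Analyticity in $P_T$.} By~\eqref{eq:pi} and~\eqref{eq:eta},
\[
Ax^i=\eta^i+G\nabla\tilde q(\eta^i)+GP_T\mean{\boldsymbol\eta}.
\]
This is a bi-Lipschitz change of variables $\boldsymbol\eta\mapsto\V x$ that is affine in $P_T$. Make this substitution in the Gaussian integral $\E\eta^i$. The integrand becomes holomorphic in $(P_T,\V y)$. It is bounded by $Ce^{-c|\boldsymbol\eta|^2}$ in a complex neighborhood of any real point with $P_T\succeq0$. So $\det H$ is analytic near the positive semidefinite cone, and it suffices to find one pair $(P_T,\V y)$ at which it is nonzero.

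\emph{Expansion for weak coupling.} Take $P_T=n\epsilon hh^\intercal$. Let $g_l=g(x^l-\lambda e)$ and $S(\lambda)=\sum_lg_l$. Then $h\cdot\eta^i$ is the value of $g_i$ at the \emph{price} $\Lambda$, the unique solution of $\Lambda=\epsilon S(\Lambda)$. Hence
\begin{equation}\label{eq:deta}
\partial^j_e(h\cdot\eta^i)=\Big[\delta_{ij}g_i'-\frac{\epsilon\,g_i'g_j'}{1+\epsilon\sum_lg_l'}\Big]_{\lambda=\Lambda}.
\end{equation}
By Lagrange's inversion formula, the Taylor series in $\epsilon$ of $g_i'g_j'/(1+\epsilon\sum_lg'_l)$ at $\lambda=\Lambda$ is
\[
\sum_{m\ge0}\frac{\epsilon^m}{m!}\,\partial_\lambda^m\big[g_i'g_j'S^m\big]_{\lambda=0}.
\]
The remainders grow polynomially in $\V x$, so we may take expectations term by term. For $i\ne j$, independence gives $\E[g_i'g_j'e^{sS}]=\psi(y^i)\psi(y^j)\Pi$, where
\[
\Pi=e^{\sum_lL(y^l-\lambda e,s)},\qquad
\psi(y)=\frac{L'(y-\lambda e,s)}s=\sum_{\alpha=(a,b)}\psi_\alpha(y)\lambda^as^b.
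\]
Here $a,b\ge0$, and $\psi_\alpha$ is a nonzero multiple of $\kappa_{b+1}^{(a+1)}$. The series $\Pi$ has constant term $1$.

The Taylor series of $H_{ij}/\epsilon$ is thus obtained from $\psi(y^i)\psi(y^j)\Pi$ by the substitution
\[
\lambda^as^b\mapsto\delta_{ab}\,a!\,\epsilon^a=\epsilon^{(a+b)/2}\,\E[\zeta^a\bar\zeta^b],
\]
where $\zeta$ is a standard complex Gaussian variable. Writing $|\alpha|=a+b$, we obtain the following identity of formal series in $\sqrt\epsilon$:
\[
\frac{H_{ij}}\epsilon=\sum_{\alpha,\alpha'}\psi_\alpha(y^i)\,\epsilon^{(|\alpha|+|\alpha'|)/2}\big(E_{\alpha\alpha'}+O(\sqrt\epsilon)\big)\,\psi_{\alpha'}(y^j),
\qquad E_{\alpha\alpha'}=\E[\zeta^{a+a'}\bar\zeta^{\,b+b'}].
\]
By the Cauchy--Binet formula, the coefficient of the lowest possible power of $\epsilon$ in $\det H$ is
\[
\sum_{\mathcal S,\mathcal S'}\det[\psi_\alpha(y^i)]_{\alpha\in\mathcal S}\;\det[E_{\alpha\alpha'}]_{\mathcal S\times\mathcal S'}\;\det[\psi_{\alpha'}(y^j)]_{\alpha'\in\mathcal S'}.
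\]
The sum runs over sets of $N$ indices with minimal total degree. By Lemma~\ref{lem:indep}, the products of the two outer determinants are linearly independent functions of $\V y$. Let $\mathcal S'$ be obtained from $\mathcal S$ by exchanging $a$ and $b$. Then the middle determinant is, up to sign, the Gram determinant of distinct monomials $\zeta^a\bar\zeta^b$, which is nonzero. So the sum is nonzero at some $\V y$, and $\det H\ne0$ there for small $\epsilon>0$.
\end{proof}

\subsection{The rate for a polynomially small loss}

We now prove Theorem~\ref{thm:rate}. Take $h=1$ and $\epsilon=P/n$. In this subsection, constants do not depend on $n$. Each $F_t$ is convex with uniformly bounded Hessian, so
\begin{equation}\label{eq:two}
\tfrac12|\V u-\V u^*|^2\le\mathcal A_t\le C|\V u-\V u^*|^2.
\end{equation}
Let $\V y^*(\V x)$ be the optimal post-decision state at time $T-2$. It is $|A|$-Lipschitz, and $|\V y^*(0)|^2\le Cn$. By~\eqref{eq:gradF} it solves
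\begin{equation}\label{eq:first}
\Theta(y^i)-A\,\E\eta^i=Ax^i,\qquad\Theta(y)=(1+A^2)y+B^2\frac{d\tilde q}{dy}.
\end{equation}

\subsubsection{The sufficient message}
Fix an integer $K>r+1$ and a probability measure $\mu$ on $\R$ with finite mean. Let $\dist(\V y)$ be the Wasserstein-$1$ distance from the empirical measure of $\V y$ to $\mu$. Let $\lambda_*$ be the unique solution of $\int\kappa_1(y-\lambda e)\,d\mu=\lambda/P$. Define
\[
\mathcal I=\{\alpha=(a,b):a\ge1,\ b\ge0,\ |\alpha|\le K\},\qquad\phi_\alpha(y)=\kappa^{(a)}_{b+1}(y-\lambda_*e).
\]
The components of $\phi=(\phi_\alpha)_{\alpha\in\mathcal I}$ are linearly independent by Lemma~\ref{lem:indep}. There are $m+1$ indices with $|\alpha|=m+1$, so
\begin{equation}\label{eq:count}
\sum_{\alpha\in\mathcal I}\Big(\frac{r+1}2-|\alpha|\Big)_+=\mathcal B(r).
\end{equation}

\begin{lemma}\label{lem:saddle}
There are $\delta_0>0$, a smooth function $\Gamma(y;\gamma)$ on $\R\times\R^{\mathcal I}$, and, for large $n$, smooth maps $k:\{\dist<\delta_0\}\to\R^{\mathcal I}$ with the following properties. Put $\gamma_\alpha=n^{1-|\alpha|}k_\alpha(\V y)$.
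\begin{enumerate}
\item $\E\eta^i=\Gamma(y^i;\gamma)+O(n^{-K/2})$, uniformly in $i$ and $\V y$.
\item The derivatives of $\Gamma$ of positive order are bounded for bounded $\gamma$. Moreover, $\Gamma(y;0)=\kappa_1(y-\lambda_*e)$, and $\partial_{\gamma_\alpha}\Gamma(y;0)$ is a nonzero multiple of $\phi_\alpha(y)$.
\item The map $k$ is bounded and $Cn^{-1/2}$-Lipschitz. If $n\to\infty$ and $\dist(\V y)\to0$, then $\gamma\to0$ and $n\,\partial k/\partial y^j=\mathcal T\phi(y^j)+o(1)$ uniformly in $j$, for a fixed invertible matrix $\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The phase.} Since $g$ is Lipschitz, $L(y-\lambda e,s)-sg(y)$ is holomorphic and bounded on a polydisc $\mathcal D$ around $(\lambda,s)=(\lambda_*,0)$, uniformly in real $y$. We shrink $\mathcal D$ when using Cauchy's estimates. These show that all $\kappa_b^{(a)}$ other than $\kappa_1$ are bounded. Define
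\[
\Psi_{\V y}(\lambda,s)=\frac1n\sum_lL(y^l-\lambda e,s)-\frac{s\lambda}P,
\]
and define $\Psi_\mu$ by averaging over $\mu$ instead. Both vanish at $s=0$, and $|\Psi_{\V y}-\Psi_\mu|\le C\dist(\V y)$ on $\mathcal D$.

The Taylor expansion of $\Psi_\mu$ begins with $-j_0(\lambda-\lambda_*)s+v_0s^2/2$, where $j_0,v_0>0$. So, for small $\delta$, we have $\re\Psi_\mu\le-c(u^2+\theta^2)$ on the patch
\[
\Sigma=\{(\lambda_*+u,\ j_0u/v_0+\mathrm i\theta):|u|,|\theta|\le\delta\}.
\]
We choose $\delta_0$ small after fixing $\delta$.

We use the saddle-point method with parameters in the following form~\cite[\S2]{Sjostrand}. Let $\Phi$ be holomorphic and close enough to $\Psi_\mu$ on $\mathcal D$, with critical point $z_\Phi$ near the center. Then, uniformly in $\Phi$ and in holomorphic $\varphi$ bounded by $1$,
\begin{equation}\label{eq:sp}
\frac n{2\pi\mathrm i}\int_\Sigma\varphi\,e^{n\Phi}\,d\lambda\,ds=e^{n\Phi(z_\Phi)}\big[a_\Phi\varphi(z_\Phi)+O(1/n)\big],
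\end{equation}
where $a_\Phi$ is close to $1/j_0$. The bracket is $O(n^{-l/2})$ if $\varphi$ vanishes to order $l$ at $z_\Phi$.

\emph{An integral formula.} For $\Psi$ vanishing at $s=0$, define the linear functional
\[
\nu_\Psi[\varphi]=\frac n{2\pi\mathrm i}\int_\Sigma\varphi\,\frac{-\partial_\lambda\Psi}s\,e^{n\Psi}\,d\lambda\,ds.
\]
Write $\nu$ for the case $\Psi=\Psi_{\V y}$, and let $\ell_i=L(y^i-\lambda e,s)/s$. We claim that, up to errors $O(e^{-cn})$,
\begin{equation}\label{eq:nu}
\nu[1]=1,\qquad\nu[s^b]=0\quad(b\ge1),\qquad\nu[\ell_i]=\E\eta^i.
\end{equation}

The price $\Lambda$ is the zero of the increasing function $\lambda/\epsilon-S(\lambda)$. By Gaussian concentration, $|\Lambda-\lambda_*|>\delta$ has probability $O(e^{-cn})$. For $\varphi=1$ or $\varphi=g_i$, a change of variables and Laplace inversion give
\[
\E[\varphi(\Lambda);|\Lambda-\lambda_*|\le\delta]=\frac1{2\pi\mathrm i}\int_{|\lambda-\lambda_*|\le\delta}\int\E\Big[\varphi\,\Big(\frac1\epsilon+\sum_lg_l'\Big)e^{s(S-\lambda/\epsilon)}\Big]\,ds\,d\lambda,
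\]
where $s$ runs over the vertical line $\re s=j_0(\lambda-\lambda_*)/v_0$.

At least half of the $y^l$ lie in a fixed compact set. For these, the characteristic function of $g_l$ under the tilt $\re s$ has modulus at most $\min(1-c,C/|\theta|)$ for $|\theta|\ge\delta$. Also $\Psi_{\V y}(\lambda,\re s)\le C\delta_0$. So the part of the integral outside $\Sigma$ is $O(e^{-cn})$.

On $\Sigma$, the integrand for $\varphi=1$ is $-ns^{-1}\partial_\lambda\Psi\,e^{n\Psi}$. For $\varphi=g_i$, observe that $(1/\epsilon+\sum_lg_l')e^{s(S-\lambda/\epsilon)}=-s^{-1}\partial_\lambda e^{s(S-\lambda/\epsilon)}$. The tilted means of $g_i$ and $g_i'$ are $\partial_s(s\ell_i)$ and $-\partial_\lambda\ell_i$. So the integrand is
\[
-\ell_i\,\frac{n\,\partial_\lambda\Psi}s\,e^{n\Psi}-\partial_\lambda\big(\partial_s\ell_i\,e^{n\Psi}\big).
\]
By Stokes' theorem, a total $\lambda$-derivative contributes only an exponentially small boundary term. The integrand of $\nu[s^b]$ is also such a derivative. This proves~\eqref{eq:nu}.

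\emph{Cumulants.} Let
\[
\mathcal K_n(\Psi;\tau,\zeta)=\frac1n\log\nu_\Psi\big[e^{n(\tau(\lambda-\lambda_*)+\zeta s)}\big].
\]
By~\eqref{eq:sp}, this is jointly holomorphic for $(\tau,\zeta)$ in a fixed neighborhood of zero and $\Psi$ in a fixed sup-norm ball around $\Psi_\mu$. There it equals $\Psi^*(\tau,\zeta)+O(1/n)$, where $\Psi^*$ is the critical value of $\Psi+\tau(\lambda-\lambda_*)+\zeta s$. By Cauchy's estimates, the same approximation holds for derivatives in $(\Psi,\tau,\zeta)$. Set
\[
k_\alpha(\V y)=\partial_\tau^a\partial_\zeta^b\,\mathcal K_n(\Psi_{\V y};0,0).
\]
These numbers are real by conjugation symmetry. The $\gamma_\alpha$ are the joint cumulants of $(\lambda-\lambda_*,s)$ under $\nu$. The omitted cumulants, those with $a=0$, are exponentially small by~\eqref{eq:nu}.

Expand $\ell_i$ to degree $K$ around $(\lambda_*+\gamma_{10},0)$. This point is within $O(1/n)$ of the critical point of $\Psi_{\V y}$, so the remainder contributes $O(n^{-K/2})$ to $\nu[\ell_i]$. This gives Part 1 with
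\[
\Gamma(y;\gamma)=\sum_{a+b\le K}\frac{(-1)^a}{a!\,(b+1)!}\,\kappa^{(a)}_{b+1}\big(y-(\lambda_*+\gamma_{10})e\big)\,\mathfrak m_{ab}(\gamma).
\]
Here $\mathfrak m_{ab}$ is the polynomial that expresses a central moment in terms of cumulants, with $\gamma_{0b}=0$. Thus $\mathfrak m_{00}=1$, $\mathfrak m_{10}=\mathfrak m_{01}=0$, and $\mathfrak m_\alpha=\gamma_\alpha+O(|\gamma|^2)$ otherwise. Part 2 follows.

For Part 3, note that $k$ is a bounded Lipschitz function of $\Psi_{\V y}$, and that $\partial_\tau\Psi_\mu^*(0,0)=0$. This gives every claim except the formula for the derivative. The first variation of a critical value is the variation of the function at the critical point. So $n\,\partial k_\alpha/\partial y^j$ is, up to $o(1)$, the derivative of order $\alpha$ at zero of $\partial_yL(y^j-\lambda e,s)$ composed with the critical-point map $(\tau,\zeta)\mapsto(\lambda,s)$ of $\Psi_\mu$.

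This map is locally biholomorphic and takes $\{\tau=0\}$ to $\{s=0\}$. Composition with it is therefore a linear bijection between the $K$-jets that vanish on these two lines. The coefficients of the $K$-jet of $\partial_yL$ are nonzero multiples of the $\phi_\alpha(y^j)$, $\alpha\in\mathcal I$. This gives $\mathcal T$.
\end{proof}

Let $\vartheta(y)$ be the ordinary derivative of $\Theta(y)-A\Gamma(y;0)$. By~\eqref{eq:pi}, $1\le\vartheta\le C$. So, for small $\gamma$, the equation $\Theta(y)-A\Gamma(y;\gamma)=Ax$ has a unique solution $\mathcal Y(x;\gamma)$, and this solution has bounded derivatives. From now on we evaluate $k$ and $\gamma$ at $\V y^*(\V x)$. When $\dist(\V y^*)<\delta_0$ and $\gamma$ is small, \eqref{eq:first} gives
\begin{equation}\label{eq:law}
y^{*i}=\mathcal Y(x^i;\gamma)+O(n^{-K/2}).
\end{equation}

\begin{lemma}\label{lem:sens}
There is a smooth function $\Xi:\R\to\R^{\mathcal I}$, bounded together with its derivative and with linearly independent components, such that
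\[
\frac1n\sum_j\Big|n\frac{\partial k}{\partial x^j}-\Xi(x^j)\Big|^2\to0\qquad\text{as }n\to\infty\text{ and }\dist(\V y^*(\V x))\to0.
\]
\end{lemma}

\begin{proof}
We have $D\V y^*=A(I+B^2\nabla^2F_{T-2})^{-1}$. In this limit $\Lambda\to\lambda_*$ in probability. By~\eqref{eq:gradF}, \eqref{eq:deta} and the law of large numbers,
\[
I+B^2\nabla^2F_{T-2}=\operatorname{diag}(\vartheta(y^i))+\frac\rho n\big[\phi_{10}(y^i)\phi_{10}(y^j)\big]_{ij}+o(1)
\]
in operator norm, for a constant $\rho>0$. By the Sherman--Morrison formula, the inverse sends the vector $(\phi_\alpha(y^j))_j$ to the vector of values of $(\phi_\alpha-t_\alpha\phi_{10})/\vartheta$, up to $o(1)$ in mean square. Here
\[
t_\alpha=\frac{\rho\int\phi_\alpha\phi_{10}/\vartheta\,d\mu}{1+\rho\int\phi_{10}^2/\vartheta\,d\mu}.
\]
Since $t_{10}<1$, these functions are still linearly independent. Multiply them by $A\mathcal T$ and compose with the bijection $\mathcal Y(\cdot\,;0)$ to obtain $\Xi$. The claim follows from Lemma~\ref{lem:saddle} and~\eqref{eq:law}.
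\end{proof}

In both bounds below, the state $\V X$ at time $T-2$ is Gaussian with identity covariance and a mean $\V m$ satisfying $|\V m|^2\le Cn$. It suffices to prove each bound along a further subsequence of any given subsequence. By the second-moment bounds and Gaussian concentration, we may then assume that the empirical measures of $\V X$ and $\V y^*(\V X)$ converge in probability, in Wasserstein-$1$ distance, to deterministic limits $\varrho$ and $\mu$. We use this $\mu$ in Lemmas~\ref{lem:saddle} and~\ref{lem:sens}. The measure $\varrho$ is a mixture of Gaussians, so it has a positive density.

\subsubsection{Achievability for $T=3$}
Both $\dist(\V y^*)$ and $k$ are $Cn^{-1/2}$-Lipschitz functions of $\V X_1$, once $k$ is extended to the whole space. So, outside an event of probability $O(e^{-c\log^2n})$, each $\gamma_\alpha$ lies in a deterministic interval of length $n^{1/2-|\alpha|}\log n$, and~\eqref{eq:law} holds. These intervals shrink to the point zero.

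At time $1$, quantize each $\gamma_\alpha$ in its interval to accuracy $\varepsilon=n^{-r/2}/\log n$ and broadcast the result $\hat\gamma$. By~\eqref{eq:count}, this takes $\mathcal B(r)\log_2n+O(\log\log n)$ bits. Controller $i$ chooses the post-decision state $\mathcal Y(X^i_1;\hat\gamma)$.

At time $2$, the price $\Lambda$ is a $Cn^{-1/2}$-Lipschitz function of $\V X_2$. Under the optimal first action, it lies in a deterministic interval of length $n^{-1/2}\log n$, outside a similarly small event. The actual first action changes it by $O(\varepsilon)$. Broadcast it to accuracy $\varepsilon$, using $\frac{r-1}2\log_2n+O(\log\log n)$ bits. Controller $i$ chooses the post-decision state $\pi(X_2^i-\hat\Lambda e)$.

On the exceptional events, send fixed points of the intervals. All actions have linear growth, so these events contribute negligibly by the Cauchy--Schwarz inequality. By~\eqref{eq:regret} and~\eqref{eq:two}, the loss is $O(\varepsilon^2)$, which is below $n^{-r}$ for large $n$.

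\subsubsection{Converse for $T\ge3$}
Suppose that along a subsequence there are strategies with loss at most $2n^{-r}$ that share $R\le(\mathcal B(r)-c_0)\log_2n$ bits, where $c_0>0$. By Markov's inequality, \eqref{eq:regret} and~\eqref{eq:two}, we can fix a history before time $T-2$ given which
\[
|\V m|^2\le Cn\qquad\text{and}\qquad\E|\V U_{T-2}-\V u^*(\V X)|^2\le Cn^{1-r}.
\]
Choose a set $I$ of $|\mathcal I|$ controllers, each with $|m^i|\le C$ and mean squared error at most $Cn^{-r}$. Put $\varepsilon=n^{-r/2}\log n$. By~\eqref{eq:law}, with probability tending to one, their post-decision states are all within $\varepsilon$ of $\mathcal Y(X^i;\gamma)$.

By Lemma~\ref{lem:saddle}, the functions $\partial_{\gamma_\alpha}\mathcal Y(\cdot\,;0)$ are linearly independent. So there is a box $\mathcal O$ such that, for $x^I\in\mathcal O$, the map $\gamma\mapsto(\mathcal Y(x^i;\gamma))_{i\in I}$ is uniformly bi-Lipschitz near zero. Given $x^I$, these controllers have at most $2^R$ possible joint actions. Hence there are sets $\mathcal U(x^I)$, each covered by $2^R$ balls of radius $C\varepsilon$, such that
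\begin{equation}\label{eq:cover}
\Pr\big(X^I\in\mathcal O,\ \gamma\notin\mathcal U(X^I)\big)\to0,\qquad\Pr(X^I\in\mathcal O)\ge c.
\end{equation}

We show that $\gamma$ is too spread out for this, by a local perturbation of the kind used in Le Cam's theory of contiguity. For $w\in[0,1]^{\mathcal I}$, let $\V X_w$ be obtained from $\V X$ by
\[
X^j\mapsto X^j+n^{-1/2}\,w\cdot\Xi(X^j),\qquad j\notin I.
\]
Each coordinate has $\chi^2$-divergence $O(1/n)$ from its original law. So the likelihood ratio of $\V X_w$ with respect to $\V X$ is bounded in $L^2$. Therefore~\eqref{eq:cover} also holds for $\V X_w$, uniformly in $w$.

On the other hand, $|\V X_w-\V X|\le C$, so Lemma~\ref{lem:sens} gives
\[
\sqrt n\,\partial_wk(\V X_w)\to\int\Xi\,\Xi^\intercal\,d\varrho\succ0
\]
in probability, uniformly in $w$. With probability tending to one, the map $w\mapsto\sqrt n\,k(\V X_w)$ is thus bi-Lipschitz with fixed constants, and its image has bounded diameter. Confining $\gamma$ to a ball of radius $C\varepsilon$ confines $\sqrt n\,k_\alpha$ to an interval of length $C\varepsilon n^{|\alpha|-1/2}$. By~\eqref{eq:count}, the set of $w$ with $\gamma(\V X_w)\in\mathcal U(X^I)$ then has measure at most
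\[
C\,2^R\prod_{\alpha\in\mathcal I}\min\big(1,\varepsilon n^{|\alpha|-1/2}\big)=2^R\,n^{-\mathcal B(r)+o(1)}\to0.
\]
Averaging over $w$ contradicts~\eqref{eq:cover} for $\V X_w$. This proves Theorem~\ref{thm:rate}. \qed

\section{Example}

Consider a variant of the space heaters of~\cite{AM15}, with $A=0.8$ and $B=1$, where the state is the deviation from a comfortable temperature. With $q(x)=\frac12x^2$ and a quadratic coupling, the mean temperature is a sufficient message.

Now let cold be twice as costly as heat, so that $q(x)=\frac12x^2+\frac12\min(x,0)^2$. By Theorem~\ref{thm:quad}, for $T\ge3$ and all but countably many terminal weights, exact optimality requires sharing at least $14$ numbers for $30$ heaters and at least $499$ numbers for $1000$ heaters.

For $T=3$ and a terminal coupling of any positive weight, Theorem~\ref{thm:rate} gives the following limits for the number of bits per step divided by $\log_2n$.
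\begin{center}
\begin{tabular}{c|cccccc}
loss & $n^{-2}$ & $n^{-3}$ & $n^{-4}$ & $n^{-5}$ & $n^{-7}$ & $n^{-9}$\\\hline
$\mathcal B(r)$ & $1/2$ & $1$ & $5/2$ & $4$ & $10$ & $20$
\end{tabular}
\end{center}
Up to $r=3$, the rate is that of sending the expected next price $\gamma_{10}$. Beyond this point the message also has to carry the variance $\gamma_{20}$ of the price and the mixed cumulant $\gamma_{11}$.

\section{Conclusion}

Among the controllable subsystems considered here, and for horizons of at least $2d+2$, only the linear-quadratic ones reach centralized performance under every convex coupling with a message of dimension $o(n)$. In the convex model, linear growth already occurs for almost every quadratic coupling. Approximate optimality can be far cheaper: in the scalar three-step model with a terminal coupling, a loss of $n^{-r}$ costs $(\mathcal B(r)+o(1))\log_2n$ bits, whatever the non-quadratic local cost.

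We have not determined the exact rate for $T\ge4$, or whether the exceptional set in Theorem~\ref{thm:quad} must contain any positive definite weight. The proofs also depend on the disturbances being Gaussian and nondegenerate.

\begin{thebibliography}{99}
\bibitem{AM15} J. Arabneydi and A. Mahajan, ``Team-optimal solution of finite number of mean-field coupled LQG subsystems,'' \emph{Proc. IEEE Conf. Decision and Control}, 2015; arXiv:2012.02052.
\bibitem{AM16} J. Arabneydi and A. Mahajan, ``Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions,'' arXiv:1609.00056.
\bibitem{HCM} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Social optima in mean field LQG control: Centralized and decentralized strategies,'' \emph{IEEE Trans. Automat. Control}, vol. 57, 2012.
\bibitem{JL} J. Jackson and D. Lacker, ``Approximately optimal distributed stochastic controls beyond the mean field setting,'' arXiv:2301.02901.
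\bibitem{BHLPP} A. Balata, C. Hur\'e, M. Lauri\`ere, H. Pham, and I. Pimentel, ``A class of finite-dimensional numerically solvable McKean--Vlasov control problems,'' arXiv:1803.00445.
\bibitem{LLS} J.-M. Lasry, P.-L. Lions, and B. Seeger, ``Dimension reduction techniques in deterministic mean field games,'' arXiv:2105.02718.
\bibitem{Koopman} B. O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Trans. Amer. Math. Soc.}, vol. 39, 1936.
\bibitem{Gorman} W. M. Gorman, ``Community preference fields,'' \emph{Econometrica}, vol. 21, 1953.
\bibitem{MR} K. Mount and S. Reiter, ``The informational size of message spaces,'' \emph{J. Econom. Theory}, vol. 8, 1974.
\bibitem{Abelson} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol. 27, 1980.
\bibitem{Hudson} R. L. Hudson, ``When is the Wigner quasi-probability density non-negative?'' \emph{Rep. Math. Phys.}, vol. 6, 1974.
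\bibitem{Pogorelov} A. V. Pogorelov, ``On the improper convex affine hyperspheres,'' \emph{Geom. Dedicata}, vol. 1, 1972.
\bibitem{Hayman} W. K. Hayman, ``The local growth of power series: A survey of the Wiman--Valiron method,'' \emph{Canad. Math. Bull.}, vol. 17, 1974.
\bibitem{Sjostrand} J. Sj\"ostrand, ``Singularit\'es analytiques microlocales,'' \emph{Ast\'erisque}, vol. 95, 1982.
\end{thebibliography}

\end{document}
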